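# On Convex Reconstruction of Non-Uniformly Sparse Signals with Randomly Coded Activity Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the phase transition curve of AMP-NU, the minimax message passing algorithm for non-uniformly sparse signals, can be improved when the activity pattern is known to satisfy random parity checks. The observations are noiseless and Gaussian. We allow every convex regularizer that depends on the checks but not on the mixing matrix or the observations. Up to an explicit critical redundancy, no such regularizer improves the curve for worst-case amplitudes. At activity rate 1/2, this redundancy is about 71% of the pattern entropy. For every redundancy below the pattern entropy, we find the exact minimax phase transition of decoders that solve a bounded number of convex programs, with no limit on the cost of evaluating the regularizers. We also show that a turbo pattern decoder, which sets the soft thresholds from extrinsic information, lowers the minimax thresholding error by $R^{4+o(1)}$ at small redundancy $R$.**

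## I. Introduction

We wish to recover $x\in\mathbb R^N$ from

$$y=Ax,\tag{1}$$

where $A\in\mathbb R^{n\times N}$ has i.i.d. centered Gaussian entries and $n/N\to\delta\in(0,1)$. The indices are split into a fixed number of known subsets $I_1,\dots,I_S$, with $|I_s|/N\to\xi_s>0$.

The *activity pattern* $b\in\{0,1\}^N$ has independent entries, with $\Pr\{b_i=1\}=\epsilon_s\in(0,1)$ for $i\in I_s$. Inactive coefficients are zero. Active coefficients in $I_s$ are drawn independently from an arbitrary amplitude law $\nu_s$. We write $k_s$ for the number of active indices in $I_s$, and $\epsilon\triangleq\sum_s\xi_s\epsilon_s$.

Som, Potter, and Schniter [1] designed the AMP-NU algorithm for such signals. Their state evolution analysis places its phase transition curve (PTC) at

$$\delta=M^\pm\triangleq\sum_s\xi_sM^\pm(\epsilon_s),\tag{2}$$

where $M^\pm(\cdot)$ is the minimax mean-squared error (MSE) of soft thresholding. They were motivated by turbo reconstruction [2], in which a pattern decoder exploits constraints on $b$. Since (2) uses only the activity rates, it is natural to ask how far such constraints can move it.

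We answer this question for random linear constraints. Let $H$ be a uniformly random $r\times N$ binary matrix, with $A$, $H$, and $x$ independent. The decoder is given

$$\mathcal I\triangleq(H,\ Hb \bmod 2,\ k_1,\dots,k_S).\tag{3}$$

The *redundancy* is $R\triangleq\lim (r\log2)/N$. The *pattern entropy* is $\bar h\triangleq\sum_s\xi_sh(\epsilon_s)$, where $h$ is the binary entropy in nats. We assume $0\le R<\bar h$.

A *regularizer* is a closed convex function $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ that may depend on $\mathcal I$, but not on $A$ or $y$. It need not be separable, symmetric, or efficiently computable. It *recovers* $x$ if $f(x)<\infty$ and $x$ is the unique minimizer of $f$ subject to (1). We obtain an explicit function $M^{\mathsf{cvx}}(R)$ with the following properties.

- If $\delta<M^{\mathsf{cvx}}(R)$, there are amplitude laws under which every regularizer fails with probability tending to one (Theorem 1).
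- If $\delta>M^{\mathsf{cvx}}(R)$, there is a list of boundedly many norms such that, whatever the amplitude laws, one of them recovers $x$ with probability tending to one (Theorem 2).
- $M^{\mathsf{cvx}}(R)=M^\pm$ exactly when $R$ is at most an explicit value $R_c>0$ (Proposition 1).

Thus a constant fraction of the pattern entropy can be removed with no worst-case benefit to convex reconstruction. Proposition 2 shows that turbo thresholding has no such plateau.

Earlier work on non-uniform sparsity optimizes $\ell_1$ weights [3], [4] or column powers [5]. For structured patterns, [6] gives sharp curves for block sparsity and [7] gives upper bounds for overlapping groups. The closest results on optimality over convex regularizers are [8], which proves lower bounds for permutation-invariant penalties, and [9], which compares regularizers through restricted isometry constants. To our knowledge, neither the plateau nor an exact convex threshold for coded patterns appears in this literature. Our proofs borrow posterior resampling from Bayesian statistics, random binning from [10], and sorted $\ell_1$ weights from [11].

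## II. Background

Throughout, $V\sim\mathcal N(0,1)$, and $v\sim\mathcal N(0,I_N)$ is independent of $(A,H,b,x)$. "With high probability" means with probability tending to one as $N\to\infty$.

### A. Minimax Soft Thresholding

For $\eta(z;\theta)=\operatorname{sgn}(z)(|z|-\theta)_+$, the minimax MSE is [1]

$$M^\pm(\epsilon_s)=\min_{\tau\ge0}\big\{\epsilon_s(1+\tau^2)+(1-\epsilon_s)\,\mathbb E(|V|-\tau)_+^2\big\}.\tag{4}$$

The minimizer $\tau_s$ is positive and satisfies

$$\epsilon_s\tau_s=(1-\epsilon_s)\,\mathbb E(|V|-\tau_s)_+.\tag{5}$$

### B. Descent Cones

Define the convex cone $\mathcal D\triangleq\{t(x'-x):t\ge0,\ f(x')\le f(x)\}$, and let

$$Q\triangleq\sup_{e\in\mathcal D}\big(2\langle v,e\rangle-\|e\|^2\big).\tag{6}$$

This is the squared length of the projection of $v$ on the closure of $\mathcal D$. Its mean $d=\mathbb E_vQ$ is the statistical dimension.

For fixed $f$ and $x$ with $f(x)<\infty$, Theorem II of [12] states the following. Recovery has probability at least $1-\beta$ if $n\ge d+\sqrt{8N\log(4/\beta)}$, and at most $\beta$ if $n\le d-\sqrt{8N\log(4/\beta)}$.

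Since $\sqrt Q$ is 1-Lipschitz in $v$ and $Q\le\|v\|^2$, the Gaussian Poincaré inequality gives $\operatorname{Var}_vQ\le4N$. Conditioning on $(f,x)$ yields the criterion that we use.

**Lemma 1.** *Let $(f,x)$ be independent of $(A,v)$, and fix $c>0$. If $Q/N\le\delta-c$ with high probability, then $f$ recovers $x$ with high probability. If $Q/N\ge\delta+c$ with high probability, then $f$ fails with high probability.*

Every subgradient $u\in\partial f(x)$ satisfies $\langle u,e\rangle\le0$ on $\mathcal D$, so

$$Q\le\|v-u\|^2.\tag{7}$$

For example, take $f(x)=\sum_s\tau_s\|x_{I_s}\|_1$. Let $u_i=\tau_s\operatorname{sgn}(x_i)$ at active indices, and clip $v_i$ to $[-\tau_s,\tau_s]$ elsewhere. Then (4) and (7) show that weighted $\ell_1$ minimization succeeds whenever $\delta>M^\pm$.

### C. Random Parity Checks

Let $\mathcal C$ be the set of patterns consistent with $\mathcal I$. Distinct nonzero binary vectors are linearly independent modulo 2. Hence, given $b$, the events $\{Hb'=Hb\}$ for $b'\ne b$ are pairwise independent, each with probability $2^{-r}$.

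We also use the leftover hash lemma [13]. If a random pattern $b$, independent of $H$, has all point probabilities at most $p$, then $(H,Hb)$ is within total variation distance $\frac12\sqrt{2^rp}$ of $H$ paired with independent uniform bits.

## III. Coded Activity Patterns

### A. The Curve and Its Plateau

Put $c_s\triangleq\xi_s(1-\epsilon_s)$ and $\alpha_s\triangleq\epsilon_s/(1-\epsilon_s)$, and let

$$g(a)\triangleq(1+a)\log(1+a)-a\log a=(1+a)\,h\Big(\frac a{1+a}\Big).$$

The function $g$ is increasing and strictly concave, and $\sum_sc_sg(\alpha_s)=\bar h$. Define

$$M^{\mathsf{cvx}}(R)\triangleq\epsilon+\sup\ \sum_sc_s\,\mathbb E\Big\{\frac{a_sV^2}{1+a_s}\Big\},\tag{8}$$

where the supremum is over functions $a_s=a_s(V)\ge0$ satisfying

$$\mathbb E\,a_s\le\alpha_s\ \text{ for all }s,\qquad\sum_sc_s\,\mathbb E\,g(a_s)\ge R.\tag{9}$$

The *critical redundancy* is

$$R_c\triangleq\sum_sc_s\,\mathbb E\,g(a_s^*),\qquad a_s^*\triangleq\big(|V|/\tau_s-1\big)_+.\tag{10}$$

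**Proposition 1.** *We have $0<R_c<\bar h$. The function $M^{\mathsf{cvx}}$ equals $M^\pm$ on $[0,R_c]$ and is strictly smaller on $(R_c,\bar h)$. As $R\uparrow\bar h$, it tends to $\sum_s\xi_s(2\epsilon_s-\epsilon_s^2)$.*

*Proof.* By (5), $\mathbb Ea_s^*=\alpha_s$. Since $a_s^*$ is not constant, Jensen's inequality gives $0<R_c<\bar h$. For all $a\ge0$,

$$\frac{aV^2}{1+a}-\tau_s^2a\le(|V|-\tau_s)_+^2,$$

with equality only at $a=a_s^*$. Together with (4) and (9), this gives $M^{\mathsf{cvx}}(R)\le M^\pm$. Equality holds if $R\le R_c$, because $(a_s^*)$ is then feasible.

Conversely, suppose equality holds. A maximizing sequence then has a subsequence along which $a_s\to a_s^*$ almost surely. The variables $g(a_s)$ are uniformly integrable, because $g(a)=o(a)$ at infinity and $\mathbb Ea_s\le\alpha_s$. Passing to the limit in (9) gives $R\le R_c$.

Finally, (9) implies

$$\sum_sc_s\,\mathbb E\{g(\alpha_s)+g'(\alpha_s)(a_s-\alpha_s)-g(a_s)\}\le\bar h-R.$$

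As $R\uparrow\bar h$, strict concavity forces $a_s\to\alpha_s$ in probability. So (8) tends to $\epsilon+\sum_sc_s\epsilon_s$. ∎

For $R>\bar h$, a union bound shows that $\mathcal C=\{b\}$ with high probability, and then any $\delta>\epsilon$ suffices. The threshold therefore jumps at $R=\bar h$.

### B. Below the Curve

The lower bound rests on the following observation. Under any side information, the sublevel set of $f$ through the signal usually comes close to the posterior mean.

**Lemma 2.** *Let $x$ be square integrable, and let $\mathcal G$ be side information that determines $f$. Put $m=\mathbb E\{x\mid\mathcal G\}$ and $\Sigma=\operatorname{Cov}(x\mid\mathcal G)$. For $\beta\in(0,1)$, with probability at least $1-\beta$ there is a point $x'$ with*

$$f(x')\le f(x),\qquad\|x'-m\|^2\le\|\Sigma\|_{\mathrm{op}}/\beta.$$

*Proof.* Condition on $\mathcal G$. Let $q\le\infty$ be the smallest value with $\Pr\{f(x)\le q\}\ge\beta$. Then $f(x)\ge q$ with probability at least $1-\beta$. The point $x'=\mathbb E\{x\mid f(x)\le q\}$ has $f(x')\le q$ by convexity. For every unit vector $e$,

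$$\langle e,x'-m\rangle^2\le\mathbb E\{\langle e,x-m\rangle^2\mid f(x)\le q\}\le\|\Sigma\|_{\mathrm{op}}/\beta.\qquad∎$$

Fix $\delta<M^{\mathsf{cvx}}(R)$. We construct amplitude laws and apply Lemma 2 twice, with $\beta=N^{-1/2}$. The first application changes the pattern, and the second changes only the amplitudes.

*1) The amplitude laws.* Choose feasible functions $a_s$ whose value in (8) exceeds $\delta$. Adding constants, we may assume $\mathbb Ea_s=\alpha_s$. Mixing each $a_s$ with the constant $\alpha_s$, with small weight, makes it positive and makes the last inequality in (9) strict.

Partition $\mathbb R$ into finitely many intervals $E_j$, and set

$$\gamma_j=\Pr\{V\in E_j\},\quad z_j=\mathbb E\{V\mid V\in E_j\},\quad a_{sj}=\mathbb E\{a_s\mid V\in E_j\},\quad p_{sj}=\frac{a_{sj}}{1+a_{sj}}.$$

For a sufficiently fine partition, Jensen's inequality and martingale convergence give

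$$\sum_{s,j}c_s\gamma_jg(a_{sj})>R,\qquad W\triangleq\epsilon+\sum_{s,j}c_s\gamma_jp_{sj}z_j^2>\delta.\tag{11}$$

Fix $\sigma>0$ with $W-\epsilon\sigma^2>\delta$. An active index $i\in I_s$ draws the label $\ell_i=j$ with probability $\gamma_ja_{sj}/\alpha_s$. It takes the value

$$x_i=z_{\ell_i}+\sigma G_i,$$

where the $G_i$ are independent standard normals. This defines $\nu_s$.

*2) Changing the pattern.* Give each inactive index the label $j$ for which $v_i\in E_j$. Let $N_{sj}$ count the indices of $I_s$ with label $j$, and let $k_{sj}$ count the active ones among them. By the law of large numbers,

$$k_{sj}/N\to c_s\gamma_ja_{sj},\qquad N_{sj}/N\to c_s\gamma_j(1+a_{sj}).\tag{12}$$

Let $\mathcal G$ consist of $\mathcal I$, all $N$ labels, and the counts $k_{sj}$. Let $\mathcal T$ be the set of all patterns having these counts. The joint probability of $(b,\ell)$ is

$$\prod_s\prod_{i\in I_s}(1-\epsilon_s)\,\gamma_{\ell_i}\,a_{s\ell_i}^{\,b_i},$$

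which is constant over $b\in\mathcal T$. The posterior of $b$ given $\mathcal G$ is therefore uniform on $\mathcal T\cap\mathcal C$.

By (12), $N^{-1}\log|\mathcal T|\to\sum_{s,j}c_s\gamma_jg(a_{sj})$. So (11) makes $K\triangleq2^{-r}|\mathcal T|$ exponentially large with high probability.

Condition on $(b,\ell)$. For any fixed $\mathcal T'\subseteq\mathcal T$, pairwise independence and Chebyshev's inequality give

$$\big|\,|\mathcal T'\cap\mathcal C|-2^{-r}|\mathcal T'|\,\big|\le1+K^{2/3},$$

except with probability $K^{-1/3}$. Apply this to $\mathcal T$ and to the sets $\{b'\in\mathcal T:b'_i=b'_{i'}=1\}$, including $i=i'$. With high probability, all first and second posterior moments of $b$ are then exponentially close to those of the uniform law on $\mathcal T$.

Under that uniform law, the means are $k_{sj}/N_{sj}\to p_{sj}$ and the off-diagonal covariances are $O(1/N)$. The $G_i$ are independent of $(b,\mathcal G)$. Hence the posterior covariance of $x$ has bounded absolute row sums, and so bounded operator norm.

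Lemma 2 now provides, with high probability, a vector $e^{(1)}\in\mathcal D$ such that

$$\|e^{(1)}-(\bar m-x)\|=o(\sqrt N),\qquad\bar m_i\triangleq p_{s\ell_i}z_{\ell_i}\quad(i\in I_s).\tag{13}$$

*3) Changing the amplitudes.* This time let $\mathcal G$ consist of $\mathcal I$, the pattern $b$, and the pairs $(\ell_i,\,G_i+v_i/N)$ at active indices. Gaussian conditioning shows that the posterior covariance of $x$ has norm at most $\sigma^2/N^2$, and that the posterior mean satisfies

$$m_i-x_i=\frac{\sigma}{N}\cdot\frac{b_i(v_i-G_i/N)}{1+N^{-2}}.$$

Apply Lemma 2 and multiply $x'-x$ by $N/\sigma$. With high probability this gives $e^{(2)}\in\mathcal D$ with

$$\sum_i\big(e^{(2)}_i-b_iv_i\big)^2=o(N).\tag{14}$$

*4) Adding the two directions.* The cone $\mathcal D$ is convex, so it contains $e^{(1)}+e^{(2)}$. Substituting (13) and (14) into (6),

$$Q\ge\sum_{b_i=1}\big[v_i^2-(\bar m_i-x_i)^2\big]+\sum_{b_i=0}\big[2\bar m_iv_i-\bar m_i^2\big]-o(N).$$

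After division by $N$, the right side converges in probability to

$$\epsilon(1-\sigma^2)+\sum_{s,j}c_s\gamma_jz_j^2\big[2p_{sj}-p_{sj}^2-a_{sj}(1-p_{sj})^2\big].$$

Since $a_{sj}(1-p_{sj})=p_{sj}$, the bracket equals $p_{sj}$. The limit is therefore $W-\epsilon\sigma^2>\delta$. Lemma 1 and a union bound give the following.

**Theorem 1.** *Let $0\le R<\bar h$ and $\delta<M^{\mathsf{cvx}}(R)$. There are amplitude laws $\nu_1,\dots,\nu_S$, independent of $N$, under which every sequence of regularizers fails with high probability. This holds even if the regularizers are chosen with knowledge of these laws. For any fixed $L$, all members of any list of $L$ regularizers fail with high probability.*

For $R\le R_c$, weighted $\ell_1$ minimization therefore has the minimax PTC among all regularizers, although it ignores the parity checks.

### C. Above the Curve

Fix $\delta>M^{\mathsf{cvx}}(R)$. Our norms will be maxima of weighted $\ell_1$ norms. We choose the weights off the pattern by duality, and the weights on the pattern by an averaging argument.

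*1) Duality.* The program (8)–(9) is concave. Constants slightly below $\alpha_s$ satisfy all its constraints strictly, so strong Lagrange duality holds. Write the multipliers as $c_st_s^2$ and $\lambda$. When all are positive, define

$$F_s(z)\triangleq\max_{a\ge0}\Big\{\frac{az^2}{1+a}-t_s^2a+\lambda g(a)\Big\},\qquad z\ge0.$$

The maximizer $a(z)$ is the unique root of

$$\frac{z^2}{(1+a)^2}+\lambda\log(1+1/a)=t_s^2.\tag{15}$$

It is continuous in $z$ and is $O(1+z)$, so $a(|V|)$ is integrable. The dual function is thus finite and equals

$$U\triangleq\sum_s\xi_s\epsilon_s(1+t_s^2)+\sum_sc_s\,\mathbb EF_s(|V|)-\lambda R.\tag{16}$$

By convexity, its infimum is unchanged if we restrict to positive multipliers. Fix positive $t_s$ and $\lambda$ with $U<\delta$.

For $0\le u<t_s$, put

$$p_s(u)\triangleq e^{(u^2-t_s^2)/\lambda},\qquad\Lambda_s\triangleq-\log(1-p_s),\qquad\psi_s\triangleq\log\frac{p_s}{1-p_s}.$$

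These functions are increasing, and

$$\lambda\Lambda_s(u)=\lambda\psi_s(u)+t_s^2-u^2.\tag{17}$$

Let $u_s(z)\triangleq z/(1+a(z))$. Equation (15) says that $u_s(z)<t_s$ and $a/(1+a)=p_s(u_s(z))$. We also have

$$\frac{az^2}{1+a}=(z-u_s)^2+au_s^2,\qquad g(a)=-a\log p_s+\Lambda_s.$$

Combining these identities,

$$F_s(z)=(z-u_s(z))^2+\lambda\Lambda_s(u_s(z)).\tag{18}$$

Choose $\bar t_s<t_s$, and replace $u_s$ in (18) by $\bar u_s=\min(u_s,\bar t_s)$. By dominated convergence, we can do so with the resulting value $\bar U$ of (16) still below $\delta$. Put $C\triangleq\max_s[\psi_s(\bar t_s)-\psi_s(0)]$. A large integer $J$ and a small $\zeta>0$ will be fixed last.

*2) The norms.* A *layout based at* $b'\in\mathcal C$ splits each $I_s$ into $2J$ numbered cells. The active positions of $b'$ form $J$ *inner* cells, and its inactive positions form $J$ *outer* cells. Within each kind, the cell sizes $N_c$ are as equal as possible and are prescribed by the counts $k_s$.

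Any pattern in $\mathcal C$ has a *count vector* $m=(m_c)$ listing its number of active positions in each cell. The counts in $I_s$ sum to $k_s$. Call any vector of counts with these sums *common* if

$$\prod_c\binom{N_c}{m_c}\ge e^{N(R-\zeta)}.\tag{19}$$

There are only polynomially many count vectors and $R<\bar h$, so common ones exist with high probability. Call a layout *generic* if every pattern in $\mathcal C$ other than its base has a common count vector.

Give outer cell $j$ of $I_s$ the weight $\omega_{sj}\triangleq\bar u_s(q_j)>0$, where $q_j$ is the $(j-\frac12)/J$ quantile of $|V|$. Give the inner cells weights $\bar t_s\ge w_{s1}\ge\dots\ge w_{sJ}>0$. Define

$$f_w(x')\triangleq\max_{\text{generic layouts}}\ \sum_i(\text{weight of the cell containing }i)\,|x'_i|.\tag{20}$$

This is a norm determined by $w$ and $\mathcal I$. If no generic layout exists, use the $\ell_1$ norm.

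The *true layout* is based at $b$. It fills the inner cells in decreasing order of $|x_i|$, breaking ties by index, and the outer cells in increasing order of $|v_i|$. It is independent of $H$.

At most $(N+1)^{2SJ}e^{N(R-\zeta)}$ patterns have uncommon count vectors in this layout. Each one other than $b$ passes the checks with probability $2^{-r}$. So the true layout is generic with high probability.

*3) A condition for a subgradient.* Regard $w$ as a vector with $k_s$ nonincreasing entries for each $s$, repeating each weight according to its cell size. Let $x^\downarrow$ list the magnitudes of the active coefficients in the same format.

Given a count vector $m$, take $m_c$ copies of the weight of each cell $c$, inner or outer, and sort them in decreasing order within each subset. Call the result $w[m]$, and put

$$\Gamma(w)\triangleq\max_{m\text{ common}}\langle x^\downarrow,w[m]\rangle.$$

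By the rearrangement inequality, $\Gamma$ is a maximum of affine functions of $w$. It is therefore convex.

At $x'=x$, a generic layout based at $b'\ne b$ contributes at most $\Gamma(w)$ to (20), because $b$ has a common count vector in it. A layout based at $b$ contributes at most $\langle x^\downarrow,w\rangle$, and the true layout attains this value. Suppose that the true layout is generic and that

$$\Gamma(w)\le\langle x^\downarrow,w\rangle.\tag{21}$$

Then the true layout attains the maximum in (20). Give its weights the signs of $x_i$ at active indices, with a plus sign if $x_i=0$, and the signs of $v_i$ elsewhere. The resulting vector $u$ belongs to $\partial f_w(x)$.

*4) Choosing the inner weights.* We now find a $w$ of small length that satisfies (21). Put

$$\Psi(w)\triangleq\sum_s\sum_{i=1}^{k_s}\psi_s\big(i\text{th entry of }w\text{ in subset }s\big),$$

$$B\triangleq\sum_sk_st_s^2+\lambda\sum_{\text{outer }c=(s,j)}N_c\Lambda_s(\omega_{sj})-\lambda N(R-\zeta).$$

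Let $p_c$ be the value of $p_s$ at the weight of cell $c$. A product of binomial probabilities is at most one, so

$$\prod_c\binom{N_c}{m_c}p_c^{m_c}(1-p_c)^{N_c-m_c}\le1.$$

Take logarithms, use (19), and apply (17) on the inner cells. For every common $m$, this gives

$$\|w\|^2\le B+\lambda\big(\Psi(w)-\Psi(w[m])\big).\tag{22}$$

Start from $w^0$, whose entries in subset $s$ all equal $\max_j\omega_{sj}$. Given $w^l$, choose $m$ attaining $\Gamma(w^l)$. Cut $w^l[m]$ into consecutive blocks with the sizes of the inner cells, and raise each entry to the largest one in its block. Call the result $w^{l+1}$. Then

$$\Gamma(w^l)\le\langle x^\downarrow,w^{l+1}\rangle,\qquad w^{l+1}\le w^0\ \text{ entrywise}.$$

Since $w^l[m]$ is sorted, the oscillations of $\psi_s$ over its blocks sum to at most $C$ in each subset. The rounding therefore increases $\Psi$ by at most $C(N/J+S)$.

Let $\bar w\triangleq J^{-1}\sum_{l=0}^{J-1}w^l$. By convexity,

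$$\Gamma(\bar w)\le\langle x^\downarrow,\bar w\rangle+\frac1J\langle x^\downarrow,w^J-w^0\rangle\le\langle x^\downarrow,\bar w\rangle,$$

so $\bar w$ satisfies (21). When we average (22) over $l$, the values of $\Psi$ telescope, and $\Psi(w^0)-\Psi(w^J)\le CN$. Hence

$$\|\bar w\|^2\le B+\lambda C(2N/J+S).\tag{23}$$

In subset $s$, every cell weight of every $w^l$ lies in $\{\omega_{s1},\dots,\omega_{sJ}\}$. So the cell weights of $\bar w$ belong to a list of at most $J^{SJ^2}$ possibilities, independent of $N$ and $x$.

*5) The number of observations.* The choice of $\bar w$ depends on $(b,x)$ but not on $(A,v)$. For the subgradient of step 3,

$$\|v-u\|^2=\sum_{b_i=1}v_i^2-2\sum_{b_i=1}v_iu_i+\|\bar w\|^2+\sum_{b_i=0}\big(|v_i|-|u_i|\big)^2.$$

The first term is $N\epsilon+o(N)$ in probability. The second is $O(\sqrt N)$ in probability, because these $u_i$ are bounded and independent of $v$.

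Insert (23), and combine the last sum with the outer-cell sum in $B$. Each $\bar u_s$ is bounded and continuous. So, as $N\to\infty$ and then $J\to\infty$, the combined sum divided by $N$ converges to

$$\sum_sc_s\,\mathbb E\big\{(|V|-\bar u_s(|V|))^2+\lambda\Lambda_s(\bar u_s(|V|))\big\}.$$

By (7), with high probability,

$$Q/N\le\bar U+\lambda\zeta+2\lambda C/J+o_J(1),$$

where $o_J(1)\to0$ as $J\to\infty$. This is below $\delta$ for small $\zeta$ and large $J$, and Lemma 1 applies. None of the estimates depends on the amplitude laws.

It remains to recognize the right output. Since $\delta>\epsilon$, we have $n>\|x\|_0$ with high probability. Almost surely, $Ax$ then lies outside the span of every set of fewer than $n$ columns that does not contain the support of $x$, and every set of fewer than $n$ columns is linearly independent. So $x$ is the unique sparsest solution of (1). We have proved the following.

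**Theorem 2.** *Let $0\le R<\bar h$ and $\delta>M^{\mathsf{cvx}}(R)$. There are a constant $L$ and a list of $L$ norms, determined by $\mathcal I$, with the following property. Minimizing each norm subject to (1) and keeping the sparsest output returns $x$ with high probability, uniformly over all amplitude laws.*

### D. Turbo Thresholds

We return to the scheme that motivated [1]. In state evolution, the denoiser sees $\tilde x=x+v$ after rescaling. An *extrinsic rule* returns $\eta(\tilde x_i;\theta_i)$, where the threshold $\theta_i\ge0$ is a function of $H$, $Hb$, and $(\tilde x_j)_{j\ne i}$. Here the counts $k_s$ are not supplied.

Let $M_N^{\mathsf{tur}}(R)$ be the infimum over extrinsic rules of the worst-case MSE per coefficient over amplitude laws. In the formalism of [1], this quantity locates the PTC. The next result concerns the MSE itself, and we make no claim about the dynamics of the iteration.

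**Proposition 2.** *The lower and upper limits of $M^\pm-M_N^{\mathsf{tur}}(R)$ as $N\to\infty$ are both $R^{4+o(1)}$ as $R\downarrow0$.*

*Proof.* The pair $(x_i,\theta_i)$ is independent of $v_i$. Stein's formula [14] therefore expresses the MSE at $i$ as $\mathbb E\,T(\tilde x_i,\theta_i)$, where

$$T(z,\theta)=1+\theta^2-(2+\theta^2-z^2)\mathbf 1\{|z|\le\theta\}.\tag{24}$$

Note that $|T(z,\theta)|\le1+z^2$. Write $\pi_\theta(z)=\Pr\{|z+V|\le\theta\}$, and let $X_s\sim\nu_s$.

*Achievability.* For small $R$, define $\beta<1/4$ and $\kappa$ by $h(2\beta)=R/2$ and $\Pr\{|V|>\kappa\}=\beta$. Both $\beta$ and $e^{-\kappa^2/2}$ are $R^{1+o(1)}$.

For each $i$, look for patterns that pass the checks and disagree with the decisions $\mathbf 1\{|\tilde x_j|>\kappa\}$ in at most $2\beta N$ positions $j\ne i$. If there is exactly one, take $\theta_i=0$ when it is active at $i$, and $\theta_i=N$ otherwise. In all other cases take $\theta_i=\tau_s$.

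A wrong pattern qualifies for some $i$ with probability at most $e^{-NR/2+o(N)}$. The loss at $i$ never exceeds $(|v_i|+N)^2$, so this event is negligible. Whether the true pattern qualifies for $i$ is independent of $(b_i,x_i,v_i)$. Up to $o(1)$, the MSE at $i$ is thus a convex combination of $\epsilon_s$ and the MSE of the threshold $\tau_s$. Neither exceeds $M^\pm(\epsilon_s)$.

If $\mathbb E\pi_\kappa(X_s)\le\beta$ for all $s$, the true pattern qualifies with high probability. The MSE then tends to $\epsilon<M^\pm$.

Otherwise, fix $s$ with $\mathbb E\pi_\kappa(X_s)>\beta$. Amplitudes with $|X_s|>2\kappa$ contribute at most $\beta/2$ to this expectation. For a constant $c>0$,

$$\pi_{\tau_s}(z)\ge ce^{-z^2/2},\qquad\pi_\kappa(z)\le e^{-(|z|-\kappa)_+^2/2}.$$

So $\pi_{\tau_s}\ge ce^{-3\kappa^2/2}\pi_\kappa$ on $[-2\kappa,2\kappa]$, and

$$\mathbb E\pi_{\tau_s}(X_s)\ge\tfrac12c\beta e^{-3\kappa^2/2}=R^{4+o(1)}.$$

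By (24), the threshold $\tau_s$ has MSE at most $M^\pm(\epsilon_s)-2\epsilon_s\mathbb E\pi_{\tau_s}(X_s)$. This gives the claimed gain.

*Converse.* Fix $\zeta\in(0,1)$, and give every active coefficient the value $\mu=\sqrt{8(1-\zeta)\log(1/R)}$. For $\tilde x_i\in[\mu/2,\mu/2+1/\mu]$, the log-likelihood ratio for $b_i$ lies in $[0,1]$. The conditional entropy of $b_i$ given $\tilde x_i$ is therefore at least a constant times $e^{-\mu^2/8}/\mu$. This exceeds $3R$ when $R$ is small.

By the law of large numbers, with high probability the posterior of $b$ given $\tilde x$ puts mass $1-o(1)$ on patterns of probability at most $e^{-2NR}$. The leftover hash lemma lets us replace $Hb$ by independent uniform bits, changing the law of $(\tilde x,H,Hb)$ by $o(1)$ in total variation. This changes $\mathbb E\,T$ by $o(1)$ and makes $\theta_i$ independent of $\tilde x_i$. Asymptotically, then, no rule beats the best fixed threshold in each subset.

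Choose a constant $\theta_0$ with $\epsilon_s(\theta_0^2/2-1)\ge1$ for all $s$. Once $\mu\ge\theta_0$, (24) shows that every threshold above $\theta_0$ has MSE at least $1\ge M^\pm(\epsilon_s)$. By (4) and (24), every other threshold has MSE at least

$$M^\pm(\epsilon_s)-(2+\theta_0^2)\,\pi_{\theta_0}(\mu)=M^\pm(\epsilon_s)-R^{4(1-\zeta)+o(1)}.$$

Letting $\zeta\downarrow0$ completes the proof. ∎

## IV. Numerical Results

The table evaluates (4), (5), and (10), with rounding. These are values of the formulas, and no simulation is involved. Entropies are in nats per coefficient.

| Activity rates | $M^\pm$ | $\bar h$ | $R_c$ | $R_c/\bar h$ | $\lim_{R\uparrow\bar h}M^{\mathsf{cvx}}(R)$ |
|---|---|---|---|---|---|
| $0.1$ | 0.33 | 0.325 | 0.178 | 0.55 | 0.19 |
| $0.5$ | 0.83 | 0.693 | 0.492 | 0.71 | 0.75 |
| $(0.5,\,0.1)$, equal subsets | 0.58 | 0.509 | 0.335 | 0.66 | 0.47 |

In the second row, the pattern consists of $N$ fair bits. Revealing $0.7N$ random parities of those bits leaves the worst-case convex threshold at $\delta\approx0.83$.

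The form of the side information matters. At the same rate $R$, one could instead describe the pattern on a fraction $R/\bar h$ of each subset. By (2), this lowers the threshold linearly in $R$. The plateau is therefore not a consequence of the amount of side information alone.

## V. Conclusion

For randomly coded activity patterns and noiseless Gaussian observations, $\delta=M^{\mathsf{cvx}}(R)$ is the exact minimax PTC of decoders that minimize boundedly many matrix-independent convex regularizers. For $R\le R_c$ it coincides with the AMP-NU curve of [1], and a single weighted $\ell_1$ norm attains it. For $R_c<R<\bar h$ it is strictly better. Extrinsic thresholds lower the minimax thresholding MSE at arbitrarily small redundancy, but only by $R^{4+o(1)}$.

Two questions remain for $R>R_c$. We do not know whether a single regularizer, chosen without knowledge of the amplitudes, can replace the list in Theorem 2. We also do not know whether the curve can be attained efficiently, since (20) is a maximum over exponentially many layouts.
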